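\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Statistical Inference for Location--Scale Mixture Models via Zeros of the Mellin Transform}
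\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the distribution function of \(Y\) from observations of \(X=\eta Y+\xi\). The pair \((\eta,\xi)\) has a known law, \(\eta\) takes finitely many positive values, and \(\xi\) has all moments and is constant on the event that \(\eta\) takes its largest value. Let \(s^*\geq0\) be the smallest non-negative number such that \(\E[\eta^z]\neq0\) for \(\Re z>s^*\). A moment of \(Y\) of order \(s>s^*\) always gives identifiability. Under a smoothing condition on the shifts we prove that identifiability fails for \(s<s^*\), and that for \(s\geq s^*\) the minimax Kolmogorov risk over Sobolev densities with bounded \(s\)-th moment is \(n^{-\min\{1/2,\,1-s^*/s\}+o(1)}\). The condition holds when the remaining shifts are absolutely continuous, for almost all deterministic shifts when the weights and scales satisfy an explicit inequality, and for certain three-point laws. Without it, a finitely supported mixing law can force an arbitrarily slow polynomial rate even for bounded \(Y\). For a family of such laws we express the exact exponent through the irrationality exponent of a ratio of shifts.
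\end{abstract}

\section{Introduction}
This paper concerns statistical inference for location--scale mixtures. We observe i.i.d.\ copies \(X_1,\dots,X_n\) of
\begin{equation}\label{model}
X=\eta Y+\xi,
\end{equation}
where the pair \((\eta,\xi)\) is independent of \(Y\) and has a known law, and \(\eta\) takes finitely many positive values. The variables \(\eta\) and \(\xi\) may depend on each other. The object of interest is the distribution function \(F\) of \(Y\).

Such data arise when measurements made with several instruments, or recorded in several units, are pooled and the labels are lost. Each instrument has its own gain and its own offset or additive error. The model also contains the variance--mean mixtures \(X=\mu V+\sqrt V\,Y\) with finitely supported \(V\); for normal \(Y\), the complementary problem of estimating the law of \(V\) is treated by \citet{BP}.

The case \(\xi=0\) is the subject of \citet{BMP}. They divide by the Mellin--Stieltjes transform \(\M[G](z)=\E[\eta^{z-1}]\) of the distribution function \(G\) of \(\eta\). For sufficiently regular \(F\) they obtain the parametric rate if \(\M[G]\) stays away from zero on one suitable vertical line, and they show that discrete laws separated from the origin have such lines. Mellin methods for absolutely continuous \(\eta\) are developed by \citet{BG20}, \citet{BCJ} and \citet{JS}. For the additive model, \(\eta=1\), we refer to \citet{DGJ} on distribution functions, \citet{Kaiser} on discrete errors, and \citet{LW} on errors with an atom. \citet{BG21} and \citet{GK} show that real zeros of the characteristic function of the error make the rate depend on the tails of \(Y\).

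In each of these two models an integral transform turns mixing into multiplication. In particular, a finitely supported error never destroys identifiability. The affine maps in \eqref{model} do not commute, and no such reduction is available. We are not aware of minimax results for \(F\) in this setting. It is natural to ask whether a discrete mixing law, or a zero-free line of \(\M[G]\), still gives the parametric rate.

We show that neither does, and we identify what replaces the zero-free line. Put
\begin{equation}\label{sstar}
D(z):=\M[G](z+1),\qquad s^*:=\inf\{u>0:\ D(z)\neq0\ \text{ whenever }\Re z\geq u\}.
\end{equation}
We assume throughout that \(\xi\) has all moments and is constant on the event that \(\eta\) takes its largest value. There are three main results.
\begin{enumerate}
\item A moment of \(Y\) of order \(s>s^*\) gives identifiability. It also gives a polynomial rate if the density of \(Y\) is square integrable (Theorem~\ref{thm1}).
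\item Under a smoothing condition on the shifts, identifiability fails for \(s<s^*\). For \(s\geq s^*\) the minimax exponent over a Sobolev class with bounded \(s\)-th moment is \(\min\{1/2,1-s^*/s\}\) (Theorem~\ref{thm2}). As a consequence, three atoms can destroy identifiability under any prescribed finite number of moments and derivatives.
\item Without that condition, the rate can be arbitrarily slow even for bounded \(Y\) and a finitely supported mixing law. In an explicit family we find the exact exponent, which depends on Diophantine properties of the shifts (Theorem~\ref{thm3}).
\end{enumerate}
For example, let \(X=Y\) with probability \(1/5\), and otherwise let \(X=Y/2+Z\) with standard normal \(Z\). Then \(s^*=2\). A moment of order less than two does not identify \(F\). Over a Sobolev ball, a bounded third moment gives the rate \(n^{-1/3+o(1)}\), and a bounded moment of order greater than four gives \(n^{-1/2}\).

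The reason for the second result can be described briefly. If \(D(z)=0\), scale mixing annihilates the function \(|y|^{-1-z}\). For \(\Re z>0\) this function is not integrable at the origin, so it is not a difference of two densities. Shifts can smooth the singularity away while keeping the tail. For equations with a single contraction ratio, such solutions are known from the work of \citet{DL} on two-scale difference equations: their Fourier transforms are a power, times a log-periodic function, times an infinite product. We construct them for several ratios, where there is no product formula, and show that they determine the minimax exponent.

Section~\ref{sec:est} introduces the estimator, and Section~\ref{sec:ineq} gives the basic inequality for its risk. Identifiability and minimax rates under moment conditions are stated in Section~\ref{sec:main}. Section~\ref{sec:bounded} deals with bounded \(Y\). In Section~\ref{sec:S} we verify the smoothing condition and give examples. The proofs form Appendix~\ref{app}.

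\section{Estimation procedure}\label{sec:est}
After a known affine transformation of the data, the model takes the following form, which is assumed from now on. With probability \(p_k>0\), \(k=0,\dots,K\), we observe \(\sigma_kY+\xi_k\), where \(K\geq1\),
\begin{equation}\label{standing}
\sigma_0=1>\sigma_1\geq\dots\geq\sigma_K>0,\qquad \xi_0=0,
\end{equation}
and \(\xi_1,\dots,\xi_K\) have known laws with finite moments of all orders. The \(\xi_k\) may be constants. Thus every finitely supported mixing law with distinct scales is covered. We have \(D(z)=\sum_{k=0}^Kp_k\sigma_k^z\), and \(s^*<\infty\) because \(D(z)\to p_0\) as \(\Re z\to\infty\).

Let \(\phi\), \(\phi_{\rm mix}\) and \(\phi_k\) be the characteristic functions of \(Y\), \(X\) and \(\xi_k\). Then \(\phi_{\rm mix}=\A\phi\), where
\[
\A g(t):=\sum_{k=0}^Kp_k\phi_k(t)g(\sigma_kt).
\]
We write \(\A=p_0(\mathrm{Id}-\Q)\), with
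\[
\Q g(t):=\sum_{k=1}^Kq_k(t)g(\sigma_kt),\qquad q_k:=-c_k\phi_k,\qquad c_k:=p_k/p_0,
\]
and we put \(\lambda:=c_1+\dots+c_K\). The identity
\begin{equation}\label{recursion}
g=p_0^{-1}\A g+\Q g
\end{equation}
expresses \(g(t)\) through \(\A g(t)\) and values of \(g\) at lower frequencies. The difficulty is to start this recursion at the origin, and this is where the Mellin transform enters.

For \(u>0\), let \(\BB_u\) consist of the continuous functions \(g:[0,\infty)\to\C\) such that \(g(t)=P(t)+O(t^u)\) as \(t\to0\), for some polynomial \(P\) of degree less than \(u\). Let \(\|g\|_{\BB_u}\) be the sum of the moduli of the coefficients of \(P\) plus \(\sup_{0<t\leq1}t^{-u}|g(t)-P(t)|\). By Taylor's formula,
\begin{equation}\label{taylor}
\|t\mapsto e^{\ii tx}\|_{\BB_u}\leq C(1+|x|)^u.
\end{equation}
Here and below, \(C\) and \(c\) are positive constants that depend only on the mixing law and on other fixed parameters.

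\begin{lem}\label{lem1}
For every \(u>s^*\), the operator \(\A\) is a bijection of \(\BB_u\), and \(\|\A^{-1}g\|_{\BB_u}\leq C\|g\|_{\BB_u}\).
\end{lem}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

Let \(\psi(\cdot,x)\) be the image of \(t\mapsto e^{\ii tx}\) under \(\A^{-1}\). It does not depend on \(u\), since the spaces \(\BB_u\) are nested. Following the Gil-Pelaez inversion formula, we define, for \(T\geq1\),
\begin{equation}\label{est}
\widehat\phi(t):=\frac1n\sum_{i=1}^n\psi(t,X_i),\qquad
\widehat F_T(x):=\frac12-\frac1\pi\int_0^T\Im\bigl(e^{-\ii tx}\widehat\phi(t)\bigr)\frac{dt}{t}.
\end{equation}

\section{An inequality for the Kolmogorov risk}\label{sec:ineq}
Write \(\FF[f](t)=\int e^{\ii ty}f(y)\,dy\) and \(\|f\|_{H^\beta}^2=\int(1+t^2)^\beta|\FF[f](t)|^2\,dt\). For \(s>0\) and an integer \(\beta\geq0\), let \(\PP(s,\beta,L)\) be the class of distribution functions whose densities satisfy
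\begin{equation}\label{class}
\|f\|_{H^\beta}\leq L,\qquad \int(1+|y|)^sf(y)\,dy\leq L.
\end{equation}
We always take \(L\) so large that some compactly supported \(C^\infty\) density \(f_*\) satisfies both inequalities strictly.

The recursion \eqref{recursion} may amplify errors. To measure this, for a word \(w=k_1\dots k_j\) in the letters \(1,\dots,K\) put
\[
\sigma_w:=\prod_{i=1}^j\sigma_{k_i},\qquad c_w:=\prod_{i=1}^jc_{k_i},\qquad
q_w(t):=\prod_{i=1}^jq_{k_i}(\sigma_{k_1}\cdots\sigma_{k_{i-1}}t).
\]
Empty products equal one. Collecting the words with the same scale gives
\begin{equation}\label{Qj}
\Q^jg(t)=\sum_\sigma r_{j,\sigma}(\sigma t)\,g(\sigma t),\qquad
r_{j,\sigma}(\tau):=\sum_{|w|=j,\ \sigma_w=\sigma}q_w(\tau/\sigma).
\end{equation}
The first sum has at most \((j+1)^K\) terms. Define
\[
\|r\|_*^2:=\int_1^\infty|r(\tau)|^2\tau^{-5/4}\,d\tau,\qquad
B(T):=\sum_{j\geq0}\ \sum_{\sigma\geq1/T}\|r_{j,\sigma}\|_*.
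\]

\begin{lem}\label{lem2}
Let \(s^*<u<s\) and \(\varepsilon_n:=n^{-\min\{1/2,\,1-u/s\}}\). For \(1\leq T\leq n\),
\[
\sup_{F\in\PP(s,\beta,L)}\E\|\widehat F_T-F\|_\infty\leq C\bigl(T^{-\beta-1/2}+\varepsilon_nB(T)\bigr).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

\section{Main results}\label{sec:main}
For a class \(\PP\), the minimax risk is
\[
\RR_n(\PP):=\inf_{\widetilde F}\sup_{F\in\PP}\E\|\widetilde F-F\|_\infty,
\]
where the infimum is over all estimators based on \(X_1,\dots,X_n\). The first theorem needs no further assumption on the mixing law.

\begin{thm}\label{thm1}
Let \(s>s^*\) in the model \eqref{standing}.
\begin{enumerate}
\item Distinct laws of \(Y\) with \(\E|Y|^s<\infty\) give distinct laws of \(X\).
\item Let \(\gamma\geq0\) satisfy \(\sum_{k\geq1}p_k\sigma_k^\gamma<p_0\), and let \(u\) and \(\varepsilon_n\) be as in Lemma~\ref{lem2}. Then
\[
\RR_n\bigl(\PP(s,\beta,L)\bigr)\leq C\varepsilon_n^{(2\beta+1)/(2\beta+2\gamma+1)}.
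\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{A3}.
\end{proof}

We say that the mixing law satisfies the \emph{smoothing condition} of order \(\beta\) if there are \(C<\infty\) and \(\varrho\in(0,1)\) such that
\begin{equation}\label{S}
\sum_\sigma\sigma^{-\beta-1/2}\|r_{j,\sigma}\|_*\leq C\varrho^j\qquad\text{for all }j\geq0.\tag{S}
\end{equation}
Section~\ref{sec:S} gives sufficient conditions. Under \eqref{S}, the minimax exponent depends on the mixing law only through \(s^*\).

\begin{thm}\label{thm2}
In the model \eqref{standing}, assume \eqref{S}, and write \(\RR_n=\RR_n(\PP(s,\beta,L))\).
\begin{enumerate}
\item If \(s<s^*\), two distinct members of \(\PP(s,\beta,L)\) give the same law of \(X\).
\item If \(s^*\leq s\leq2s^*\), then \(\RR_n=n^{-(1-s^*/s)+o(1)}\).
\item If \(s>2s^*\), then \(cn^{-1/2}\leq\RR_n\leq Cn^{-1/2}\).
\end{enumerate}
For \(s>s^*\), the upper bounds are attained by the estimator \eqref{est} with \(T=n\), which does not depend on \(s\), \(\beta\) or \(L\).
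\end{thm}
\begin{proof}
See Appendix~\ref{A4}.
\end{proof}

\begin{rem}\label{rem:s}
If \(\sigma_1=\dots=\sigma_K=\sigma\), then \(D(z)=p_0(1+\lambda\sigma^z)\) and
\[
s^*=\max\Bigl\{0,\frac{\log\lambda}{\log(1/\sigma)}\Bigr\}.
\]
All vertical lines but one are then free of zeros. In the scale model the exceptional line only restricts the choice of the contour \citep[Sections 6 and 7]{BMP}. In Theorem~\ref{thm2} it determines the rate.

If \(\lambda>1\) and \(\log\sigma_1,\dots,\log\sigma_K\) are rationally independent, then \(s^*\) is the real root of \(\sum_{k\geq1}p_k\sigma_k^s=p_0\). Indeed, the triangle inequality excludes zeros to the right of this root. By Kronecker's theorem, \(p_0-\sum_{k\geq1}p_k\sigma_k^z\) is a limit of vertical translates of \(D\), and Hurwitz's theorem gives the reverse inequality.
\end{rem}

\section{Convergence rates for bounded variables}\label{sec:bounded}
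Theorem~\ref{thm2} might suggest that light tails always restore the parametric rate. We now show that there is a second obstruction, located at high frequencies.

Fix \(a>0\), an irrational \(\alpha\in(0,1)\) and an integer \(m\geq2(a+\beta+2)\). Let \(K=1\) and
\begin{equation}\label{dio}
p_0=\frac1{1+2^a},\qquad\sigma_1=\frac12,\qquad
\xi_1=\frac\pi2\sum_{i=1}^m(\zeta_i+\alpha\zeta_i'),
\end{equation}
where \(\zeta_i,\zeta_i'\) are independent uniform random signs. This mixing law has \((m+1)^2+1\) atoms, and \(s^*=a\). Let \(\langle x\rangle\) denote the distance from \(x\) to the nearest integer. The irrationality exponent of \(\alpha\) is
\[
\omega:=\sup\bigl\{v:\ \langle l\alpha\rangle\leq l^{1-v}\text{ for infinitely many }l\in\mathbb N\bigr\}\in[2,\infty].
\]
It equals \(2\) for almost every \(\alpha\) and for every quadratic irrational.

Let \(\PP_I(\beta,L)\) be the class of distribution functions with a density supported in \(I=[-7m,7m]\) and satisfying \(\|f\|_{H^\beta}\leq L\). We assume that this inequality is strict for some \(C^\infty\) density \(f_*\) that is positive exactly on the interior of \(I\).

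\begin{thm}\label{thm3}
For the mixing law \eqref{dio},
\[
\liminf_{n\to\infty}\frac{-\log\RR_n(\PP_I(\beta,L))}{\log n}
=\min\Bigl\{\frac12,\ \frac{\beta+1}{2\beta+2a(1-1/\omega)}\Bigr\}.
\]
If \(\omega=2\), the lower limit is a limit.
\end{thm}
\begin{proof}
See Appendix~\ref{A5}.
\end{proof}

For \(\alpha=1/\sqrt2\) and \(a>2\), the minimax risk is therefore \(n^{-(\beta+1)/(2\beta+a)+o(1)}\). The exponent tends to zero as \(a\to\infty\). Hence the polynomial rate in Theorem~\ref{thm1} cannot have an exponent common to all finitely supported laws, even for bounded \(Y\) and a fixed degree of smoothness.

\section{The smoothing condition}\label{sec:S}
Condition \eqref{S} holds for both continuous and discrete shifts.

\begin{prop}\label{prop}
Each of the following assumptions implies \eqref{S}.
\begin{enumerate}
\item[(a)] For \(k=1,\dots,K\), \(\phi_k(t)\to0\) as \(t\to\infty\). This is so if \(\xi_1,\dots,\xi_K\) have densities. Here \(\beta\) is arbitrary.
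\item[(b)] The weights and scales satisfy
\begin{equation}\label{l2}
\Bigl\lfloor\frac1{1-\sigma_1}\Bigr\rfloor\sum_{k=1}^Kp_k^2\sigma_k^{-2\beta-1}<p_0^2,
\end{equation}
and the shifts are constants \(\xi_k=\mu_k\), with \((\mu_1,\dots,\mu_K)\) outside a Lebesgue null set that depends on the weights and scales.
\item[(c)] \(K=2\), \(p_1=p_2\), \(p_0<1/2\), \(\xi_1=-\xi_2=1\), and \(\sigma_1=\sigma_2=2^{-1/(10h^2)}\) for an integer \(h>s^*+\beta+1/2\).
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{A6}.
\end{proof}

We record three consequences.
\begin{enumerate}
\item \emph{Three atoms.} In (c), any value \(s^*>0\) can be prescribed: choose \(h\) first and then \(p_0\), using Remark~\ref{rem:s}. So for every \(s\) and \(\beta\) there is a three-point mixing law under which \(\PP(s,\beta,L)\) is not identifiable. Two atoms cannot have this effect. Two affine maps either differ by a translation or agree at one point, so the model reduces to a location or a scale mixture. The corresponding Fourier or Mellin transform has only isolated zeros, and every \(F\) is identifiable.

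\item \emph{A set of positive measure.} Take \(\sigma_k=1/3\) and \(c_k=K^{-2/3}\). Then \(s^*=\frac13\log_3K\), and \eqref{l2} holds for large \(K\). Both \eqref{l2} and the inequality \(s^*>s\) survive small changes of the weights and scales, the latter by Hurwitz's theorem. Thus, for any \(s\) and \(\beta\) and all large \(K\), identifiability of \(\PP(s,\beta,L)\) fails on a set of \((K+1)\)-point laws of positive Lebesgue measure.

\item \emph{Normal errors in all components.} Replace \(\xi_k\) by \(N(\mu_k,\tau_k^2)\) variables for \(k=0,\dots,K\), where \(\tau_0<\tau_k\) for \(k\geq1\). Then \(X\) is an observation from case (a) plus an independent \(N(\mu_0,\tau_0^2)\) variable. Gaussian convolution is injective, so identifiability again holds for \(s>s^*\) and fails for \(s<s^*\).
\end{enumerate}

Some condition on the shifts is needed for both directions of Theorem~\ref{thm2}. With all shifts equal to zero its first assertion fails, and Theorem~\ref{thm3} gives laws for which its third assertion fails. We do not determine the exponent for every finitely supported law, nor identifiability at \(s=s^*\).

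\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem1}}\label{A1}
\textbf{1. The reciprocal of the Mellin transform.} Fix \(u'\in(s^*,u)\). We first show that \(1/D\) is bounded on \(\Re z\geq u'\). Suppose that \(D(z_l)\to0\) in this half-plane. The real parts of \(z_l\) are bounded, so along a subsequence \(\Re z_l\to x\geq u'\) and all \(\sigma_k^{\ii\Im z_l}\) converge. Then \(D(\cdot+\ii\Im z_l)\) converges locally uniformly to an entire function that vanishes at \(x\) and tends to \(p_0\) at \(+\infty\). By Hurwitz's theorem, \(D\) has zeros with real parts tending to \(x>s^*\), a contradiction.

Let \(\Sigma\) be the set of all numbers \(\sigma_w\). For large \(\Re z\), the geometric series gives an absolutely convergent expansion \(1/D(z)=\sum_{\sigma\in\Sigma}b_\sigma\sigma^z\). For large \(x\) we have
\[
b_\sigma=\lim_{V\to\infty}\frac1{2V}\int_{-V}^V\frac{\sigma^{-x-\ii v}}{D(x+\ii v)}\,dv.
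\]
By Cauchy's theorem we may replace \(x\) by \(u'\), since the horizontal segments contribute \(O(1/V)\). Hence \(|b_\sigma|\leq C\sigma^{-u'}\), and
\[
\sum_{\sigma\in\Sigma}|b_\sigma|\sigma^u\leq C\prod_{k=1}^K(1-\sigma_k^{u-u'})^{-1}<\infty.
\]

\textbf{2. Inversion near the origin.} Consider the Banach space of continuous functions on \([0,t_0]\) with finite norm \(\sup t^{-u}|h(t)|\). On this space the operator \(\A_0h(t):=\sum_kp_kh(\sigma_kt)\) has the two-sided inverse \(h\mapsto\sum_\sigma b_\sigma h(\sigma\,\cdot)\), whose norm is bounded independently of \(t_0\). Moreover, \(\|\A-\A_0\|\leq t_0\max_k\E|\xi_k|\). So \(\A\) is invertible on this space for some \(t_0\in(0,1]\).

For integers \(j\geq0\), the function \(\A t^j\) is smooth and equals \(D(j)t^j+O(t^{j+1})\), with \(D(j)>0\). Thus \(\A\) acts on Taylor polynomials by an invertible triangular matrix. Given \(g\in\BB_u\), there is a unique polynomial \(P_1\) of degree less than \(u\) with \(g-\A P_1=O(t^u)\). There is then a unique \(h_1=O(t^u)\) with \(\A h_1=g-\A P_1\) on \([0,t_0]\). The coefficients of \(P_1\) and the norm of \(h_1\) are at most \(C\|g\|_{\BB_u}\).

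\textbf{3. Extension.} Formula \eqref{recursion} extends the solution uniquely and continuously to \([0,t_0\sigma_1^{-j}]\) for \(j=1,2,\dots\). A fixed number of steps reaches \([0,1]\), which gives the norm bound.\qed

\subsection{Proof of Lemma~\ref{lem2}}\label{A2}
Put \(\delta=\widehat\phi-\phi\) and \(g(t)=n^{-1}\sum_ie^{\ii tX_i}-\phi_{\rm mix}(t)\), so that \(\A\delta=g\). By the inversion formula and the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
\|\widehat F_T-F\|_\infty\leq CT^{-\beta-1/2}+\sup_x\Bigl|\int_0^Te^{-\ii tx}\delta(t)\frac{dt}t\Bigr|.
\end{equation}

\textbf{1. Low frequencies.} The construction in Appendix~\ref{A1} shows that \(\psi\) is jointly measurable and that \(\psi(0,x)=1\). By Lemma~\ref{lem1} and \eqref{taylor}, \(\|\psi(\cdot,x)\|_{\BB_u}\leq C(1+|x|)^u\). In particular,
\[
|\psi(t,x)-1|\leq Ct^{\min\{u,1\}}(1+|x|)^u,\qquad0\leq t\leq1.
\]
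Also \(\E(1+|X|)^s\leq C\). The functions \(\E\psi(\cdot,X)\) and \(\phi\) belong to \(\BB_u\) and have the same image under \(\A\), so they coincide.

The inequality of \citet{vBE} states that \(\E|\sum_iZ_i|^q\leq2\sum_i\E|Z_i|^q\) for independent centred real variables and \(1\leq q\leq2\). Applied to real and imaginary parts with \(q=\min\{2,s/u\}\), it gives
\begin{equation}\label{low}
\E|\delta(t)|\leq Ct^{\min\{u,1\}}\varepsilon_n,\qquad0\leq t\leq1.
\end{equation}
The interval \([0,1]\) therefore contributes at most \(C\varepsilon_n\) to the expectation of \eqref{split}.

\textbf{2. A maximal inequality.} We claim that for every non-random \(r\) and \(1\leq T'\leq n\),
\begin{equation}\label{max}
\E\sup_x\Bigl|\int_1^{T'}e^{-\ii\tau x}r(\tau)g(\tau)\frac{d\tau}\tau\Bigr|\leq Cn^{-1/2}\|r\|_*.
\end{equation}
For a power of two \(V\in[1,T']\), let \(Z(x)\) be the part of the integral over \(J=[V,2V]\cap[1,T']\). Then \(Z(x)\) is the centred average of \(h(X_i-x)\), where \(h(y)=\int_Je^{\ii\tau y}r(\tau)\tau^{-1}d\tau\). We have
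\[
\|h\|_2^2\leq CV^{-3/4}\|r\|_*^2,\qquad\|h\|_\infty^2\leq CV\|h\|_2^2.
\]
The density of \(X\) has \(L^2\) norm at most \(\sigma_K^{-1/2}\|f\|_2\leq C\). Expanding the fourth moment and using Young's inequality and \(V\leq n\), we obtain
\[
\E\|Z\|_4^4\leq\frac C{n^2}\int\bigl(\E|h(X-x)|^2\bigr)^2dx+\frac C{n^3}\|h\|_4^4\leq\frac C{n^2}\|h\|_2^4.
\]
The Fourier transform of \(Z^2\) is supported in an interval of length \(2V\). Hence \(\|Z^2\|_\infty\leq CV^{1/2}\|Z^2\|_2\), that is, \(\|Z\|_\infty\leq CV^{1/4}\|Z\|_4\). It follows that \(\E\|Z\|_\infty\leq Cn^{-1/2}V^{-1/8}\|r\|_*\). Summation over \(V\) proves \eqref{max}.

\textbf{3. High frequencies.} By \eqref{recursion}, the function \(\delta_1=\delta\,\I_{(1,\infty)}\) satisfies \(\delta_1=g_1+\Q\delta_1\), where
\[
g_1:=\bigl(p_0^{-1}g+\Q(\delta\,\I_{[0,1]})\bigr)\I_{(1,\infty)}.
\]
Since \(\Q^j\delta_1(t)=0\) when \(\sigma_1^jt\leq1\), iteration gives the locally finite sum
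\begin{equation}\label{high}
\delta(t)=\sum_{j\geq0}\sum_\sigma r_{j,\sigma}(\sigma t)\,g_1(\sigma t),\qquad t>1.
\end{equation}
Insert this in \eqref{split} and substitute \(\tau=\sigma t\). Only the terms with \(\sigma\geq1/T\) remain. The first part of \(g_1\) is handled by \eqref{max} with \(T'=\sigma T\). The second part is supported in \([1,1/\sigma_K]\), and by \eqref{low} its expected modulus is at most \(C\varepsilon_n\). So each pair \((j,\sigma)\) contributes at most \(C\varepsilon_n\|r_{j,\sigma}\|_*\). As \(B(T)\geq\|1\|_*=2\), the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm1}}\label{A3}
If \(\E|Y|^s<\infty\), then \(\phi\in\BB_s\) by \eqref{taylor}, and Lemma~\ref{lem1} gives \(\phi=\A^{-1}\phi_{\rm mix}\). This proves the first assertion. Since \(|q_w|\leq c_w\),
\[
B(T)\leq2\sum_{w:\ \sigma_w\geq1/T}c_w\leq2T^\gamma\sum_{j\geq0}\Bigl(\sum_{k=1}^Kc_k\sigma_k^\gamma\Bigr)^j\leq CT^\gamma.
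\]
The second assertion follows from Lemma~\ref{lem2} with \(T=\varepsilon_n^{-2/(2\beta+2\gamma+1)}\leq n\).\qed

\subsection{Proof of Theorem~\ref{thm2}}\label{A4}
Under \eqref{S}, \(B(T)\) is bounded. Lemma~\ref{lem2} with \(T=n\) and \(u\) close to \(s^*\) gives the upper bounds for \(s>s^*\). For \(s=s^*\) we use \(\RR_n\leq1\).

For the lower bounds we use Le Cam's two-point inequality. If the laws of the sample under \(F_0\) and \(F_1\) are at total variation distance \(d\), then every estimator has risk at least \(\frac12(1-d)\|F_0-F_1\|_\infty\) at one of them. In particular, \(1-d\geq c\) if the \(\chi^2\)-divergence for one observation is \(O(1/n)\). Compare \(f_*\) with \(f_*+cn^{-1/2}h\), where \(h\neq0\) is smooth, has integral zero and has compact support in \(\{f_*>0\}\). Mixing does not increase the divergence, so \(\RR_n\geq cn^{-1/2}\).

It remains to treat \(s^*>0\), which implies \(\lambda>1\). Let \(A\) and \(Q\) be the operators on \(L^1(\R)\) that correspond to \(\A\) and \(\Q\) under \(\FF\). Thus \(A\) maps the density of \(Y\) to that of \(X\). It is real and has norm one. For \(v\geq0\) put
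\[
N_v(h):=\int(1+|y|)^v\bigl(|h(y)|+|h'(y)|\bigr)dy,\qquad\|h\|_{(v)}:=\|h\|_{H^\beta}+N_v(h),
\]
where the term \(|h'|\) is omitted if \(\beta=0\).

\textbf{1. Admissible perturbations.} Every real \(h\) with \(\int h=0\) and sufficiently small \(\|h\|_{(s)}\) is a difference of two densities satisfying \eqref{class}. To see this, let \(H=|h|\) if \(\beta=0\). If \(\beta\geq1\), let \(H\) be the convolution of \(|h|+|h'|\) with a fixed smooth compactly supported majorant of \(\I_{[-1,1]}\). In both cases \(H\geq|h|\) and \(\|H\|_{(s)}\leq C\|h\|_{(s)}\). Take \(f_0=(1-\int H)f_*+H\) and \(f_1=f_0+h\).

\textbf{2. A convergent Neumann series.} Fix \(v\geq s\). We show that for all sufficiently large integers \(N\) the following holds. If \(g\in C^N(\R)\) is supported in \([0,1]\) and \(h=\FF^{-1}g\), then
\begin{equation}\label{neumann}
\sum_{j\geq0}\|Q^jh\|_{(v)}<\infty.
\end{equation}
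Write \(\|g\|_{2,\beta}=\|\FF^{-1}g\|_{H^\beta}\). By \eqref{Qj} and \eqref{S}, a bounded function \(g_0\) supported in \([1,V]\) satisfies
\begin{equation}\label{decay}
\|\Q^jg_0\|_{2,\beta}\leq C\varrho^jV^{\beta+1}\|g_0\|_\infty.
\end{equation}
Put \(\Lambda=\lambda\sigma_K^{-\beta-1}>1\), and let \(N\) be so large that \(\Lambda\sigma_1^N\leq\varrho/2\). We have \(|g(t)|\leq C|t|^N\). For \(l\geq1\), let \(g_l\) be the restriction of \(g\) to \((\sigma_1^l,\sigma_1^{l-1}]\). Then \(\Q^jg_l\) is bounded by \(C\lambda^j\sigma_1^{lN}\) and supported in \([\sigma_1^{l-j},\sigma_K^{-j}]\). For \(j\leq l\) this gives
\[
\|\Q^jg_l\|_{2,\beta}\leq C\Lambda^j\sigma_1^{lN}\leq C\varrho^j2^{-l}.
\]
For \(j>l\), we apply \eqref{decay} to \(\Q^lg_l\) and get the bound \(C\varrho^{j-l}\Lambda^l\sigma_1^{lN}\leq C\varrho^j2^{-l}\). Summation over \(l\) yields \(\|Q^jh\|_{H^\beta}\leq C\varrho^j\).

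Next, \(h\) and \(h'\) are \(O((1+|y|)^{-N})\), so \(N_{N-2}(h)<\infty\). Composing \(j\) random affine maps, we can write
\[
Q^jh(y)=(-\lambda)^j\,\E\bigl[S_j^{-1}h\bigl((y-U_j)/S_j\bigr)\bigr].
\]
Here \(\sigma_K^j\leq S_j\leq1\) and \(|U_j|\leq\sum_{i\geq0}\sigma_1^i|\xi^{(i)}|\), where the \(\xi^{(i)}\) are distributed as \(\xi\) given \(\eta<1\). Every moment of \(U_j\) is therefore bounded in \(j\), and \(N_{N-2}(Q^jh)\leq C\Lambda^j\). Splitting the integral at \(|y|=R\geq1\), we obtain for \(N>v+2\)
\[
N_v(Q^jh)\leq CR^{v+1/2}\varrho^j+CR^{v+2-N}\Lambda^j.
\]
Choose \(R=\varrho^{-j/(2v+1)}\). The numbers \(\varrho\) and \(\Lambda\) do not depend on \(N\), so both terms decrease geometrically if \(N\) is large. This proves \eqref{neumann}.

\textbf{3. A function annihilated by mixing.} Let \(z\) be a zero of \(D\) with \(a:=\Re z>\max\{0,s^*-1\}\). Such zeros exist with \(a\) arbitrarily close to \(s^*\), or equal to it. For \(t>0\) and integers \(j\geq0\),
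\[
\A t^{z+j}=t^{z+j}\sum_{k=0}^Kp_k\sigma_k^{z+j}\phi_k(t).
\]
The sum is a smooth function of \(t\). Its value at zero is \(D(z+j)\), which vanishes for \(j=0\) only. Choosing coefficients successively, we find a polynomial \(P\) with \(P(0)=1\) such that \(\A(t^zP)\) is \(t^{z+N}\) times a smooth function. Here \(N>a\) is as in Step~2.

Let \(\chi\) be smooth, equal to one on \((-\infty,\sigma_K/2]\) and to zero on \([\sigma_K,\infty)\). Put \(\Psi(t)=\chi(t)t^zP(t)\) for \(t>0\) and \(\Psi(t)=0\) otherwise. Then \(g:=p_0^{-1}\A\Psi\) belongs to \(C^N(\R)\) and is supported in \([0,1]\). By Step~2, the function \(h_*:=\sum_jQ^j\FF^{-1}g\) satisfies
\[
\|h_*\|_{(v)}<\infty,\qquad\A\FF[h_*]=p_0g=\A\Psi.
\]
Also \(|\FF[h_*](t)|\leq C\sum_j(\lambda\sigma_1^N)^j|t|^N\leq C|t|^N\). In particular \(\int h_*=0\).

Decompose \(\Psi(t)=\sum_{l\geq0}2^{-lz}\Psi_l(2^lt)\), where
\[
\Psi_l(t)=\bigl(\chi(t)-\chi(2t)\bigr)t^zP(2^{-l}t).
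\]
These functions are supported in a fixed compact subset of \((0,\infty)\), and each of their derivatives is bounded uniformly in \(l\). Hence the inverse Fourier transform \(h_l\) of the \(l\)-th term satisfies
\begin{equation}\label{pieces}
\int h_l=0,\qquad\|h_l\|_1\leq C2^{-la},\qquad\|h_l\|_{(v)}\leq C2^{l(v-a)}.
\end{equation}
Define \(\nu:=\Re\bigl(\sum_{l\geq0}h_l-h_*\bigr)\). Then \(\nu\in L^1\), \(\int\nu=0\) and \(A\nu=0\). The function \(\Psi-\FF[h_*]\) vanishes for \(t<0\) and is asymptotic to \(t^z\) as \(t\downarrow0\). Therefore \(\FF[\nu](t)\sim t^z/2\), and \(\nu\neq0\).

\textbf{4. Conclusion.} If \(s<s^*\), take \(v=s\) and \(a>s\). By \eqref{pieces}, \(\|\nu\|_{(s)}<\infty\). Step~1, applied to a small multiple of \(\nu\), proves the first assertion.

If \(s\geq s^*\), take any \(v>s\). Choose \(M\) with \(2^M\leq n^{1/v}<2^{M+1}\), and put \(\nu_M=\Re(\sum_{l\leq M}h_l-h_*)\). By \eqref{pieces},
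\[
\|\nu_M\|_{(s)}\leq Cn^{1-a/v},\qquad\|A\nu_M\|_1\leq\|\nu_M-\nu\|_1\leq Cn^{-a/v}.
\]
Apply Step~1 to \(h=c_0n^{a/v-1}\nu_M\), with a small constant \(c_0>0\). The two laws of the sample are at total variation distance at most \(n\|Ah\|_1\leq1/2\). The primitive of \(\nu_M\) converges uniformly to that of \(\nu\), which is not identically zero. Hence \(\RR_n\geq cn^{-(1-a/v)}\) for large \(n\). Letting \(a\to s^*\) and \(v\downarrow s\) completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm3}}\label{A5}
Put \(b=m/2\geq a+\beta+2\) and \(\gamma_0=a(1-1/\omega)\). For the law \eqref{dio}, \(\Q^jg(t)=(r_jg)(t/2^j)\), where
\[
r_j(\tau)=(-2^a)^jd_j(\tau)^md_j(\alpha\tau)^m,\qquad
d_j(\tau)=\prod_{i=0}^{j-1}\cos(2^i\pi\tau)=\frac{\sin(2^j\pi\tau)}{2^j\sin(\pi\tau)}.
\]
We have \(|d_j(\tau)|\leq2/(1+2^j\langle\tau\rangle)\). For every integer \(l\), the inequality \(\langle l\alpha\rangle\leq\langle\alpha\tau\rangle+|\tau-l|\) gives, with \(t=2^j\tau\),
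\begin{equation}\label{peak}
\frac{2^{aj}}{(1+|t-2^jl|)^m(1+2^j\langle\alpha\tau\rangle)^m}\leq\frac{w_{jl}}{(1+|t-2^jl|)^b},
\qquad w_{jl}:=\frac{2^{aj}}{(1+2^j\langle l\alpha\rangle)^b}.
\end{equation}

\textbf{1. Lower bound.} Fix an integer \(l\geq1\), and put \(\Delta=\langle l\alpha\rangle\) and \(T=l/\Delta\). The constants below do not depend on \(l\). Let \(\sinc t=\sin(\pi t)/(\pi t)\) and \(g(t)=\sinc^m(t-l)\). The function \(h=\FF^{-1}g\) is supported in \([-\pi m,\pi m]\), and \(\|h\|_\infty\leq C\). Since \(\sinc(\tau-l)\,d_j(\tau)=\pm\sinc(2^j(\tau-l))\),
\begin{equation}\label{exact}
\Q^jg(t)=\pm2^{aj}\sinc^m(t-2^jl)\,d_j(\alpha t/2^j)^m.
\end{equation}
By \eqref{peak}, the modulus of this function is at most \(Cw_{jl}(1+|t-2^jl|)^{-b}\). Hence the series \(\nu:=\Re\sum_jQ^jh\) converges, and
\[
\|\nu\|_\infty+\|\nu\|_{H^\beta}\leq C\sum_{j\geq0}w_{jl}(2^jl)^\beta\leq C\Delta^{-a}T^\beta.
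\]
As \(|\xi_1|\leq\pi m\), the maps \(y\mapsto y/2+\xi_1\) send \([-2\pi m,2\pi m]\) into itself. This interval therefore supports \(\nu\), and it lies in the interior of \(I\). Moreover, \(A\nu=p_0\Re h\).

The function \eqref{exact} vanishes at all integers other than \(2^jl\). In particular \(\int\nu=0\). Choose \(J\geq0\) with \(1/4<2^J\Delta\leq1/2\), and put \(t_0=2^Jl\leq T\). All terms vanish at \(-t_0\), and only the term \(j=J\) is non-zero at \(t_0\). Since \(|d_J(\alpha l)|\geq2/\pi\), we get \(|\FF[\nu](t_0)|\geq c\Delta^{-a}\). Integration by parts over \(I\) then gives
\[
\sup_x\Bigl|\int_{-\infty}^x\nu\Bigr|\geq c\Delta^{-a}/T.
\]
Put \(\epsilon=c_0\Delta^aT^{-\beta}\), with a small constant \(c_0>0\). Both \(f_*\) and \(f_*+\epsilon\nu\) are densities from the class. Their images under \(A\) differ by \(\epsilon p_0\Re h\), and \(Af_*\geq p_0f_*\geq c\) on the support of \(h\). The \(\chi^2\)-divergence is thus at most \(C\epsilon^2\), and the two-point inequality gives
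\begin{equation}\label{lb}
\RR_n\geq cT^{-\beta-1}\qquad\text{for }n=\lfloor\epsilon^{-2}\rfloor\asymp\Delta^{-2a}T^{2\beta}.
\end{equation}

Let \(1<v<\omega\). For infinitely many \(l\) we have \(\Delta\leq l^{1-v}\), and then \(\Delta^{-1}\geq T^{1-1/v}\). So \eqref{lb} yields
\[
\RR_n\geq cn^{-(\beta+1)/(2\beta+2a(1-1/v))}
\]
for infinitely many \(n\). Also \(\RR_n\geq cn^{-1/2}\) for all \(n\), as in Appendix~\ref{A4}. Letting \(v\uparrow\omega\) shows that the lower limit in the theorem is at most the stated value.

If \(\omega=2\), let \(l\) run through the denominators \(l_i\) of the continued fraction convergents of \(\alpha\). Then \(\langle l_i\alpha\rangle\asymp1/l_{i+1}\) and \(l_{i+1}=l_i^{1+o(1)}\). The corresponding sample sizes satisfy \(\log n_{i+1}/\log n_i\to1\). Since \(\RR_n\) is non-increasing, the same bound holds for the upper limit.

\textbf{2. The set of unstable frequencies.} The lemmas above apply with \(u>a\) and \(s=2u\), because \(Y\) is bounded. Thus \(\varepsilon_n=n^{-1/2}\), and \(\E|g_1(t)|\leq Cn^{-1/2}\) in \eqref{high}. Apply \eqref{peak} with \(l\) the integer nearest to \(t/2^j\). For \(t>1\) this gives
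\begin{equation}\label{W}
\E|\delta(t)|\leq Cn^{-1/2}W(t),\qquad
W(t):=\sum_{j\geq0,\ l\geq1,\ 2^jl\leq2t}\frac{w_{jl}}{(1+|t-2^jl|)^b}.
\end{equation}
Fix \(\gamma\) with \(\max\{1,\gamma_0\}<\gamma<b\), and put \(\kappa=1/\gamma\). If \(\omega<\infty\), choose \(\theta\in(0,1/(\omega-1))\) with \(a\kappa<1+\theta\). This is possible because \(a/\gamma_0=1+1/(\omega-1)\). If \(\omega=\infty\), the choice \(\theta=0\) satisfies the same inequality.

By the definition of \(\omega\), two distinct integers \(l\) with \(\langle l\alpha\rangle\leq x\) differ by at least \(cx^{-\theta}\). Zero is one of these integers, so at most \(CVx^\theta\) of them lie in \([1,V]\). Summing over dyadic values of \(x\) and using \(b\kappa>1\geq\theta\), we find
\[
\sum_{1\leq l\leq V}(1+2^j\langle l\alpha\rangle)^{-b\kappa}\leq CV2^{-j\theta},\qquad V>0.
\]
Consequently \(\sum_{2^jl\leq2V}w_{jl}^\kappa\leq CV\sum_j2^{j(a\kappa-1-\theta)}\leq CV\). Since \(\kappa<1<b\kappa\), it follows that
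\begin{equation}\label{frac}
\sup_{1\leq t\leq V}W(t)^\kappa+\int_1^VW(t)^\kappa dt\leq CV,\qquad V\geq1.
\end{equation}

\textbf{3. Upper bound.} Put \(T=n^{1/(2\beta+2\gamma)}\), \(n\geq2\). In \eqref{est}, replace the domain of integration by
\[
\Omega=[0,1]\cup\{t\in(1,n]:\ W(t)\leq T^\gamma\}.
\]
By \eqref{low}, \eqref{W} and \eqref{frac}, the expected stochastic error is at most
\[
Cn^{-1/2}\Bigl(1+T^{\gamma-1}\int_1^nW(t)^\kappa\frac{dt}t\Bigr)\leq CT^{-\beta-1}\log n.
\]
By \eqref{frac}, the inequality \(W(t)^\kappa>T\) forces \(t\geq cT\). Hence the squared bias is at most
\[
C\int_{(1,\infty)\setminus\Omega}t^{-2\beta-2}dt\leq\frac Cn+\frac CT\int_{\max\{1,cT\}}^\infty W(t)^\kappa t^{-2\beta-2}dt\leq CT^{-2\beta-2}.
\]
Thus \(\RR_n\leq Cn^{-(\beta+1)/(2\beta+2\gamma)}\log n\). It remains to let \(\gamma\downarrow\max\{1,\gamma_0\}\).\qed

\subsection{Proof of Proposition~\ref{prop}}\label{A6}
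\textbf{(a)} Let \(\tau\geq1\) and \(|w|=j\). In \(q_w(\tau/\sigma_w)\), the argument of the \(i\)-th factor is at least \(\sigma_1^{-(j-i+1)}\). Given \(\epsilon>0\), all but a bounded number of the factors therefore have modulus at most \(\epsilon\). Hence \(|q_w(\tau/\sigma_w)|\leq C_\epsilon\epsilon^j\), and the left-hand side of \eqref{S} is at most \(2C_\epsilon(K\sigma_K^{-\beta-1/2}\epsilon)^j\). Take \(\epsilon\) small.

\textbf{(b)} We average over the shifts, an idea used for self-affine sets by \citet{Falconer}. We have \(q_w(t)=(-1)^{|w|}c_w\exp(\ii t\,v_w\cdot\mu)\). Here \(v_w\in\R^K\) is zero for the empty word, and \(v_{kw}=\mathbf e_k+\sigma_kv_w\), with \(\mathbf e_k\) the coordinate vectors. The coordinates of \(v_w\) are non-negative and sum to at most \(1/(1-\sigma_1)\). The coordinate indexed by the first letter of \(w\) is at least one.

Put \(H=\lfloor1/(1-\sigma_1)\rfloor\), and fix \(\epsilon>0\) with \((H+1)(1-\epsilon)>1/(1-\sigma_1)\). We claim that at most \(H^j\) words with \(|w|=j\) and \(\sigma_w=\sigma\) have \(v_w\) in a given coordinate cube of side \(\epsilon\sigma\). These words have at most \(H\) different first letters, since otherwise one of the vectors would have \(H+1\) coordinates of size at least \(1-\epsilon\). Deleting a common first letter \(k\) leads to the same counting problem with \(j-1\) and \(\sigma/\sigma_k\). The claim follows by induction.

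Let \(\mu\) be standard normal in \(\R^K\). For \(\tau\geq1\), with sums over the words of length \(j\) and scale \(\sigma\),
\[
\E|r_{j,\sigma}(\tau)|^2=\sum_{w,w'}c_wc_{w'}\exp\Bigl(-\frac{\tau^2|v_w-v_{w'}|^2}{2\sigma^2}\Bigr)\leq CH^j\sum_wc_w^2.
\]
Here we used \(2c_wc_{w'}\leq c_w^2+c_{w'}^2\) and summed over a grid of cubes. By \eqref{l2}, \(\vartheta:=H\sum_kc_k^2\sigma_k^{-2\beta-1}<1\). The Cauchy--Schwarz inequality gives
\[
\E\sum_\sigma\sigma^{-\beta-1/2}\|r_{j,\sigma}\|_*\leq C(j+1)^{K/2}\vartheta^{j/2}.
\]
Multiply by \(\varrho^{-j}\), where \(\sqrt\vartheta<\varrho<1\), and sum over \(j\). The resulting series has finite expectation, so \eqref{S} holds for almost every \(\mu\).

\textbf{(c)} We use the factorisation of Bernoulli convolutions with ratio \(2^{-1/k}\), due to \citet{Wintner}. Put \(d=10h\), \(\theta=2^{1/d}\) and \(\sigma=2^{-1/(dh)}\), so that \(\lambda=\sigma^{-s^*}\). The only function in \eqref{Qj} at level \(j\) is \(r_j(\tau)=(-\lambda)^j\prod_{i=1}^j\cos(\sigma^{-i}\tau)\). Group the factors according to the residue of \(i\) modulo \(dh\). With \(J=\lfloor j/(dh)\rfloor\), the doubling formula for the sine gives
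\begin{equation}\label{wintner}
|r_j(\tau)|\leq\lambda^j\prod_{i=1}^h\prod_{k=0}^{d-1}\min\Bigl\{1,\frac{2^{-J}}{|\sin(\theta^k\sigma^{-i}\tau)|}\Bigr\}.
\end{equation}
The numbers \(1,\theta,\dots,\theta^{d-1}\) form a basis of a real number field. Therefore
\[
\max_{1\leq k<d}\langle l\theta^k\rangle\geq cl^{-1/(d-1)}\qquad\text{for all integers }l\geq1;
\]
see \citet[Chapter V]{Cassels}. Let \(x\geq1\), and let \(l\) be the integer nearest to \(x/\pi\). If \(l=0\), then \(\sin x\geq\sin1\). Otherwise we use \(\langle l\theta^k\rangle\leq\langle\theta^kx/\pi\rangle+2\langle x/\pi\rangle\). In both cases
\[
\max_{0\leq k<d}|\sin(\theta^kx)|\geq cx^{-1/(d-1)}.
\]
Apply this with \(x=\sigma^{-i}\tau\in[\tau,2\tau]\) for each \(i\) in \eqref{wintner}. Since \(2^{-J}\leq2\sigma^j\) and \(h/(d-1)\leq1/9\), we obtain
\[
|r_j(\tau)|\leq C\sigma^{j(h-s^*)}\tau^{1/9},\qquad\tau\geq1.
\]
As \(2/9<1/4\), this gives \(\|r_j\|_*\leq C\sigma^{j(h-s^*)}\). Thus \eqref{S} holds with \(\varrho=\sigma^{h-s^*-\beta-1/2}<1\).\qed

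\end{document}
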